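\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{result}{Result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\awnn}{\mathsf{AWNN}}
\newcommand{\lknn}{\mathsf{LKNN}}
\newcommand{\Rnn}{R^{\mathrm{NN}}_t}
\newcommand{\Rst}{R^{\star}_t}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\wh}{\widehat}

\title{Learning the Optimal Nearest Neighbor Weights\\ for Matrix Completion in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

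\begin{document}
\maketitle

\begin{abstract}
The best conceivable nearest neighbor weights for matrix completion belong to an oracle that knows every row of the matrix and only has to work out which row it is looking at. We show that when many rows each reveal a few entries, this oracle can be matched in polynomial time, without tuning and without any assumption of rank, smoothness or cluster structure. Given one extra entry per row, our estimator is as accurate, up to a vanishing additive term, as every algorithm that treats the rows symmetrically. This includes algorithms with unlimited running time that were designed for the matrix at hand. For an $n\times m$ matrix of ratings on $L$ levels with $t$ entries per row, the guarantee holds once $n$ exceeds $mL^{2t}+L^{4t}$ by logarithmic factors. We prove a low-degree lower bound that matches the exponent $2t$, and we show that the exponent is $t$ if computation is free. The upper bound extends to entries missing not at random and to Gaussian noise of unknown variance.
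\end{abstract}

\section{Introduction}
\label{sec:intro}
A handful of ratings says little about a customer until it is set beside the ratings of everyone else. A retailer may have millions of customers who each reviewed a few products, and a survey may put a few of its many questions to each respondent. In both cases the task is to fill in a tall matrix whose rows are almost empty. Nearest neighbor (NN) methods do so by averaging over other rows, and their accuracy depends on the weights they use.

Sadhukhan, Paul and Dwivedi~\cite{SPD} asked how these weights can be chosen automatically, with a guarantee that assumes nothing about the matrix. Their method, $\awnn$, minimizes a bias--variance bound built from estimated distances between rows, and the minimized bound is no larger than that of the best unweighted rule. Two matters remain open. First, comparing two upper bounds does not tell us how far the method is from the best possible. Second, the bound contains the error of the estimated distances. With $o(\sqrt m)$ entries per row, a typical pair of rows has no column in common and this error does not vanish.

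We take up the strongest form of their question: \emph{can one efficient algorithm be as accurate as every other algorithm on every matrix?} The competitors must be restricted in some way, since one of them simply prints the answer. We require only that they ignore the order in which the rows are listed. In the regime we study, the best such competitor is essentially a weighted NN rule that knows the true rows. We show how to match it, although neither the rows nor their distances can be estimated in general.

\paragraph{Our Contributions}
\begin{enumerate}[label=(C\arabic*)]
\item We introduce learned-kernel nearest neighbors ($\lknn$). It builds a similarity between rows, including rows with no common column, from a sequence of eigendecompositions. It runs in polynomial time and is not told a radius, a rank, a noise level or the observation probabilities.
\item We prove an oracle inequality with leading constant one that holds for every matrix (Theorem~\ref{thm:main}). The benchmark is the smallest error that any row-symmetric algorithm attains on that matrix. We know of no earlier guarantee of this kind for a polynomial-time completion method.
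\item We determine how far such a guarantee can extend. For ratings on $L$ levels and $n=m^{1+\beta}$ with $0<\beta\le1$, it holds up to $\frac12\log_L(n/m)$ entries per row. Past this point all low-degree estimators fail, and past twice this point all estimators fail (Theorem~\ref{thm:lower} and Corollary~\ref{cor:phase}).
\end{enumerate}

\paragraph{Related Work}
The usual guarantees for NN and spectral completion are rates over low-rank or smooth latent variable classes~\cite{Cha,LSSY,BCSY}. With a bounded number of entries per row, recent work estimates the row space or the second moment matrix of a low-rank matrix~\cite{CLV,ZZNL}. The optimal prediction from $t$ entries, however, depends on moments of order $t+1$. Algorithms that learn a mixture from short samples assume that it has few components or low dimension~\cite{KS,LRSS}.

Our benchmark is the permutation-invariant oracle of compound decision theory~\cite{HR}. Results in the spirit of Proposition~\ref{prop:oracle} appear in \cite{GR,HNW,LH}. Wu, Weinstein and Blei~\cite{WWB} develop empirical Bayes for exchangeable matrices, with the prior fitted by variational approximation.

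The closest algorithmic work is that of Liu and Li~\cite{LL} and of Diakonikolas and Kane~\cite{DK}. From them we take the idea of compressing a moment tensor one factor at a time, which also underlies the tensor-train decomposition~\cite{Ose}. Their tensors are sums of few rank-one terms, so a small subspace contains every component. For us no such subspace need exist, and we work instead with the operator norm of what is discarded. The lower bound uses the cumulant method of Schramm and Wein~\cite{SW}. Even, Giraud and Verzelen~\cite{EGV,EGV2} applied that method to Gaussian clustering and simplified it by conditioning, as we do.

\paragraph{Organization}
Section~\ref{sec:problem} defines the model and the benchmark. Section~\ref{sec:algo} presents the algorithm, its guarantee and the lower bounds. The appendix contains all proofs.

\section{Problem set-up and Motivation}
\label{sec:problem}
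Entry $(i,j)\in[n]\times[m]$ has an unknown law $w_{i,j}$ on $\mathbb R$ with mean $\theta_{i,j}\in[-1,1]$. Row $i$ also has an unknown probability vector $(q_{i,j})_{j\in[m]}$. A \emph{draw} from row $i$ is a pair $x=(j,y)$ with
\begin{equation}
\label{eq:model}
j\sim q_{i,\cdot},\qquad y\mid j\sim w_{i,j}.
\end{equation}
We observe $T=t+1\ge2$ draws $X_i=(x_{i,1},\dots,x_{i,T})$ from each row. All draws are independent, so columns are sampled with replacement. The case $q_{i,j}=1/m$ is missingness completely at random (MCAR). In general $q$ may depend on the true matrix in any way. The error of an estimator is
\[
\MSE(\wh\theta)=\frac1n\sum_{i=1}^n\sum_{j=1}^m q_{i,j}\,\E(\wh\theta_{i,j}-\theta_{i,j})^2 .
\]
This is the error at the position of a held-out draw. Under MCAR it is the usual mean squared error.

Fix a reference law $\nu$ on $\mathbb R$ with $\int y^2d\nu\le1$, together with a partition of $\mathbb R$ into $L\ge2$ bins of $\nu$-mass $1/L$. Put $\mu=\mathrm{Unif}[m]\otimes\nu$. Norms and inner products of functions of $s$ draws are those of $L^2(\mu^{\otimes s})$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$.

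\begin{assumption}[Bounded density]
\label{as:density}
A draw from row $i$ has a density $f_i\le K$ with respect to $\mu$, for every $i$.
\end{assumption}

In particular $\|f_i\|^2\le K$. Let $W_1$ be the $mL$-dimensional space of functions of $(j,y)$ that depend on $y$ only through its bin, and let
\[
b=\max_i\|f_i-\Pi_{W_1}f_i\|^2
\]
be the binning error. The algorithm is given $\nu$ and the bins, but not $K$ or $b$.

Our main example is \emph{ratings}: the observations take $L$ values in $[-1,1]$, and $\nu$ is uniform on those values. Then $b=0$. Under MCAR, Assumption~\ref{as:density} holds with $K=L$ for every matrix, so nothing is being assumed. If instead $q_{i,j}\le\kappa/m$, it holds with $K=\kappa L$.

\subsection{Background and early insights}
Call a possibly randomized algorithm \emph{row-symmetric} if reordering the rows of its input reorders the rows of its output in the same way, in distribution. $\awnn$, singular value thresholding and nuclear norm methods have this property. For a given instance $(q,w)$, let $\Rst$ be the infimum of the MSE over all row-symmetric algorithms that use $t$ draws per row. The infimum is taken after the instance is fixed, so the algorithm may have the whole matrix written into its code.

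One such algorithm is the \emph{oracle NN rule}
\begin{equation}
\label{eq:oracle}
\theta^{\mathrm{NN}}_{i,j}=\sum_{l=1}^n\omega_l\,\theta_{l,j},\qquad
\omega_l\propto q_{l,j}\prod_{s=1}^t f_l(x_{i,s}),\qquad \sum_{l=1}^n\omega_l=1 .
\end{equation}
It averages the true rows, each weighted by how well it explains the data of row $i$. Write $\Rnn$ for its MSE. These weights are nearly unimprovable.

\begin{proposition}
\label{prop:oracle}
Under Assumption~\ref{as:density}, $\;0\le\Rnn-\Rst\le4K^T(1+\log n)/n$.
\end{proposition}

See Section~\ref{app:oracle} for the proof. We call $\MSE(\wh\theta)-\Rst$ the \emph{regret} of an estimator $\wh\theta$ that uses all $T=t+1$ draws. The extra draw cannot be dispensed with. To see this, let the rows be independent random signs times a random vector $v\in\{\pm1\}^m$, observed without noise. An algorithm that knows $v$ completes each row from one draw, whereas one draw per row carries no information about $v$.

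The rule \eqref{eq:oracle} is a conditional mean under the density $n^{-1}\sum_l f_l^{\otimes T}$, so it suffices to estimate this density. For ratings it has $(mL)^T$ entries, and the $f_l$ may all be far from any subspace of small dimension. What makes estimation possible is the inequality
\begin{equation}
\label{eq:key}
\Big\|\sum_l u_l\otimes v_l\Big\|^2\le\Big(\sup_{\|e\|=1}\sum_l\langle e,u_l\rangle^2\Big)\sum_l\|v_l\|^2,
\end{equation}
which is $\|AB^\top\|_F\le\|A\|_{\mathrm{op}}\|B\|_F$ in tensor notation. Take $u_l$ to be the part of row $l$ that a projection discards. Then \eqref{eq:key} allows each discarded part to be large, provided that no direction is shared by many of them. Removing the top principal components achieves exactly this, for any matrix. Moreover, the principal components of the functions $f_l^{\otimes s}$ can be estimated by correlating two groups of $s$ draws from the same row. This works up to $s=\lfloor T/2\rfloor$, which is enough because a row consists of two halves.

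\section{Algorithm and Theoretical guarantees}
\label{sec:algo}
All parameters are determined by the size of the data:
\[
a=\lfloor T/2\rfloor,\quad G=2a+2,\quad r=\lfloor n^{1/4}\rfloor,\quad D=\max\{mL,\lceil\sqrt n\rceil\},\quad h=\sqrt{nD\log(2D)} .
\]
For a subspace $U$ with orthonormal basis $(e_\alpha)$, write $k_U(x,x')=\sum_\alpha e_\alpha(x)e_\alpha(x')$ for its kernel.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{$\lknn$ -- Estimate every $\theta_{i,j}$ by a kernel-weighted vote of other rows}
\label{alg:main}
\KwIn{the draws $X_1,\dots,X_n$}
Assign the rows independently and uniformly to batches $B_1,\dots,B_G$\;
$U\gets\textsc{Kernel-Learner}(B_1,\dots,B_{2a})$\;
$\wh F(\cdot)\gets\sum_{l\in B_{G-1}}k_U(X_l,\cdot)$\;
\For{$i\in B_G$ and $j\in[m]$}{
$\wh F_c\gets\int y^c\,\wh F\big(x_{i,1},\dots,x_{i,t},(j,y)\big)\,\nu(dy)$ for $c=0,1$\;
$\wh\theta_{i,j}\gets\wh F_1/\wh F_0$ clipped to $[-1,1]$ if $\wh F_0>0$, and $0$ otherwise\;
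}
Shift the batches cyclically and repeat from line 2, until each batch has served once as $B_G$\;
\KwOut{$(\wh\theta_{i,j})$}
\end{algorithm}

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{\textsc{Kernel-Learner} -- Build features of $s$ draws from features of $s-1$ draws}
\label{alg:kernel}
\KwIn{batches $B_1,\dots,B_{2a}$}
\For{$s=1,\dots,a$}{
If $s\ge2$, set $W_s\gets V_{s-1}\otimes V_1$. Let $\Phi$ be the vector of functions in an orthonormal basis of $W_s$\;
For a row $l$, write $\phi_l=\Phi(x_{l,1},\dots,x_{l,s})$ and $\phi_l'=\Phi(x_{l,s+1},\dots,x_{l,2s})$\;
Select each row of $B_{2s-1}$ independently with probability $1/h$. Let $\rho$ be the largest $\|\phi_l\|$ among the selected rows, or $0$ if there are none\;
$Z_l\gets\frac12(\phi_l\phi_l'^{\top}+\phi_l'\phi_l^\top)\,\ind{\|\phi_l\|\le\rho,\ \|\phi_l'\|\le\rho}$\;
$V_s\gets$ the subspace of $W_s$ spanned by eigenvectors of $\sum_{l\in B_{2s}}Z_l$ for its $\min\{r,\dim W_s\}$ largest eigenvalues\;
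}
\KwOut{$U=V_a\otimes V_a$ if $T$ is even, and $U=V_a\otimes V_a\otimes V_1$ if $T$ is odd}
\end{algorithm}
\medskip

For ratings, each row $l\in B_{G-1}$ votes for the value $y$ with a weight equal to its similarity to row $i$ completed by $(j,y)$. The weights may be negative. Each $V_s$ is stored as a matrix of size at most $r\times D$, features are evaluated recursively, and $\dim U\le r^3$. The integrals are sums over the $L$ bins. Hence $\lknn$ uses $O(T^2)$ eigendecompositions of order at most $D$ and $\mathrm{poly}(n,m,L,T)$ further arithmetic operations.

\subsection{Matching the oracle}
The next lemma says that at every level, the discarded parts of the rows not yet used have no strong common direction.

\begin{lemma}
\label{lem:residual}
Let $\mathcal R_s=B_{2s}\cup\dots\cup B_G$ and
\[
\Delta_s=\sup\Big\{\sum_{l\in\mathcal R_s}\langle e,f_l^{\otimes s}\rangle^2:\ e\in W_s,\ e\perp V_s,\ \|e\|\le1\Big\}.
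\]
Under Assumption~\ref{as:density}, $\E\Delta_s\le11\,GK^sh$ for $1\le s\le a$.
\end{lemma}

The proof is in Section~\ref{app:residual}. Combining the lemma with \eqref{eq:key} gives our main result.

\begin{theorem}
\label{thm:main}
Let $n,m,t\ge1$, and put
\[
\eta=K^T\bigg(b+\sqrt{\frac{D\log(2D)}{n}}\bigg).
\]
For every instance satisfying Assumption~\ref{as:density}, the $\lknn$ estimate obeys
\[
\MSE(\wh\theta)\le\Rnn+110\,T^2\sqrt\eta
\qquad\text{and}\qquad
\MSE(\wh\theta)\le\Rst+120\,T^2\sqrt\eta .
\]
\end{theorem}

See Section~\ref{app:main} for the proof. The constant one in front of $\Rst$ is essential to the meaning of the result. With few entries per row the optimal error is usually bounded away from zero, and then a constant guess is already within a constant factor of it.

\begin{corollary}[Ratings]
\label{cor:ratings}
Fix $L,K\ge2$ and let $m\to\infty$. The following hold uniformly over all rating instances that satisfy Assumption~\ref{as:density}.
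\begin{enumerate}[label=(\alph*)]
\item If $t$ is fixed and $n/(m\log m)\to\infty$, the regret of $\lknn$ is at most $o(1)$.
\item If $m\le n\le m^2$ and $t\le(\frac12-\varepsilon)\log_K(n/m)$, the regret is at most $O\big((n/m)^{-\varepsilon/2}\log^3n\big)$.
\end{enumerate}
\end{corollary}

The same algorithm handles real-valued data without estimating the noise variance.

\begin{corollary}[Gaussian noise]
\label{cor:gauss}
Assume MCAR and $w_{i,j}=\mathcal N(\theta_{i,j},\sigma^2)$, where $\sigma>0$ is fixed and unknown. Let $m<n\le m^2$. Take $\nu$ to be the centered Laplace law of variance one, and take the bins to be $L=\lceil(n/m)^{1/3}\rceil$ intervals. There is $c_\sigma>0$ such that for $t\le c_\sigma\log(n/m)$, the regret of $\lknn$ is at most $O_\sigma\big((n/m)^{-1/12}\log^3n\big)$ for every matrix in $[-1,1]^{n\times m}$.
\end{corollary}

Both corollaries are proved in Section~\ref{app:cor}.

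\begin{remark}[Factor models]
Suppose the rows are sampled independently from some population, as in the model $\theta_{i,j}=f(u_i,v_j)$ with i.i.d.\ $u_i$. The Bayes rule that knows $f$, the $v_j$, the noise law and the law of $u_i$ is row-symmetric. So $\E\Rst$ is at most its risk from $t$ draws. Thus $\lknn$ attains that Bayes risk up to the remainder in Theorem~\ref{thm:main}, whatever the smoothness of $f$ and the dimension of the factors.
\end{remark}

\begin{remark}[Longer rows]
If each row has $cT$ draws, we may treat it as $c$ rows and average their estimates. This leaves $\Rnn$ unchanged, so the first bound of Theorem~\ref{thm:main} holds with $cn$ in place of $n$. It therefore applies to square and wide matrices too, with an oracle that sees $t$ of the draws.
\end{remark}

\subsection{Limits of oracle matching}
We now restrict attention to MCAR ratings, so that $K=L$, and write $V$ for the variance of $\nu$. Say that an estimator has \emph{row degree} at most $g$ if each $\wh\theta_{i,j}$ is a sum of terms that each depend on the ratings of at most $g$ rows. The terms may depend in any way on the positions of all the draws. Every polynomial of degree $g$ in the ratings is of this form.

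\begin{theorem}
\label{thm:lower}
Fix the $L\ge2$ rating values and $\varepsilon\in(0,1)$. Let $t\to\infty$ with $T\le m^{1/12}$.
\begin{enumerate}[label=(\alph*)]
\item If $n\le mL^{(2-\varepsilon)t}$, every estimator of row degree at most $\min\{L^{\varepsilon t/10},m^{1/10}\}$ has regret at least $V-o(1)$ on some matrix.
\item If $n\le mL^{(1-\varepsilon)t}$, the same is true of every estimator.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:lower}. For $\pm1$ ratings we have $V=1$, which is the largest regret that always guessing zero can incur. The hard matrices are built from about $L^{(1-\varepsilon/4)t}$ independent random rows, and $\E\Rst\to0$ for them. In the range of Corollary~\ref{cor:ratings}(b), with $n/m$ a power of $m$, $\lknn$ completes such matrices with vanishing error.

A routine covering argument, given in Section~\ref{app:search}, shows that the obstacle in part (a) is computational.

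\begin{proposition}
\label{prop:search}
For MCAR ratings with $L$ fixed and $n\ge m\ge2$, an exhaustive-search estimator has regret at most $O\big((L^Tm/n)^{1/4}\sqrt{\log n}\big)$ on every matrix.
\end{proposition}

Substituting into Corollary~\ref{cor:ratings}(b), Theorem~\ref{thm:lower} and Proposition~\ref{prop:search} gives the full picture for polynomial aspect ratios up to $n=m^2$.

\begin{corollary}
\label{cor:phase}
Consider MCAR ratings with $n=\lfloor m^{1+\beta}\rfloor$ and $t=\lfloor\tau\log_L(n/m)\rfloor$, where $\beta\in(0,1]$ and $\tau>0$ are fixed and $m\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $\tau<\frac12$, the polynomial-time estimator $\lknn$ has regret at most $n^{-\Omega(1)}$ on every matrix.
\item If $\frac12<\tau<1$, exhaustive search has regret at most $n^{-\Omega(1)}$ on every matrix. However, for some $c>0$, every estimator of row degree at most $n^c$ has worst-case regret at least $V-o(1)$.
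\item If $\tau>1$, every estimator has worst-case regret at least $V-o(1)$.
\end{enumerate}
\end{corollary}

A low-degree bound is standard evidence of computational hardness~\cite{SW}, but it is not a proof against all polynomial-time algorithms. For $n\gg m^2$, Theorem~\ref{thm:main} requires $n\gg L^{4t}$, and we do not know whether this is necessary. Our guarantees concern the error averaged over the rows.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}\Large\bf Appendix to ``Learning the Optimal Nearest Neighbor Weights for Matrix Completion in Polynomial Time''\end{center}

\section{Proof of Proposition~\ref{prop:oracle}}
\label{app:oracle}
The rule \eqref{eq:oracle} is row-symmetric, so $\Rst\le\Rnn$.

For the other inequality, reorder the rows by a uniformly random permutation $\pi$. This does not change the MSE of a row-symmetric algorithm. Let $Z_l$ consist of $t$ draws from row $\pi(l)$ and the column $J_l$ of one further draw. Let $Y_l\in\{\pm1\}$ be a conditionally independent coin with mean $\theta_{\pi(l),J_l}$. Write $Z=(Z_l)_l$ and $Y=(Y_l)_l$.

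The best predictor of $\theta_{\pi(1),J_1}$ from $Z_1$ is $\E[Y_1\mid Z_1]$. This is the rule \eqref{eq:oracle}, and its risk is $\Rnn$. No algorithm does better than $\E[Y_1\mid Z]$, and the other rows are alike by exchangeability. Pythagoras' theorem and Pinsker's inequality give
\[
\Rnn-\Rst\le\E\big(\E[Y_1\mid Z]-\E[Y_1\mid Z_1]\big)^2\le2\big(H(Y_1\mid Z_1)-H(Y_1\mid Z)\big),
\]
where $H$ denotes entropy. Let $\bar P$ be the law of $(Z_1,Y_1)$. By subadditivity of entropy and the chain rule for divergence,
\[
n\big(H(Y_1\mid Z_1)-H(Y_1\mid Z)\big)\le\sum_lH(Y_l\mid Z_l)-H(Y\mid Z)\le\KL\big(P_{Z,Y}\,\|\,\bar P^{\otimes n}\big).
\]

Let $g_i$ be the density of $(Z_l,Y_l)$ given $\pi(l)=i$, with respect to the probability measure $\mu^{\otimes t}\otimes\mathrm{Unif}[m]\otimes\mathrm{Unif}\{\pm1\}$. Since $mq_{i,j}=\int f_i(j,y)\,\nu(dy)\le K$, we have $g_i\le2K^T$. Let $\bar g=n^{-1}\sum_ig_i$. Given $\pi(1),\dots,\pi(l-1)$ and the earlier pairs, the density of $(Z_l,Y_l)$ is the average $g_A$ of the $g_i$ over the set $A$ of unused rows. This set is uniform among sets of size $u=n-l+1$. Therefore
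\[
\E\,\KL(g_A\,\|\,\bar g)\le\int\frac{\mathrm{Var}(g_A)}{\bar g}\le\frac1u\int\frac{n^{-1}\sum_ig_i^2}{\bar g}\le\frac{2K^T}{u}.
\]
The chain rule and convexity now give $\KL(P_{Z,Y}\|\bar P^{\otimes n})\le\sum_{u\le n}2K^T/u\le2K^T(1+\log n)$. Combining the displays proves the claim. \qed

\section{Proof of Lemma~\ref{lem:residual}}
\label{app:residual}
\begin{result}[Matrix Bernstein inequality, {\cite[Thm.~1.6.2]{Tro}}]
\label{res:bern}
Let $A_l$ be independent, centered, symmetric random matrices of order at most $D$. Suppose $\|A_l\|_{\mathrm{op}}\le M$ and $\|\sum_l\E A_l^2\|_{\mathrm{op}}\le v$. Then
\[
\E\Big\|\sum_lA_l\Big\|_{\mathrm{op}}\le\sqrt{2v\log(2D)}+\tfrac13M\log(2D).
\]
\end{result}

Condition on the batches $B_1,\dots,B_{2s-2}$, their data and their selections. This fixes $W_s$ and $\Phi$, and $\dim W_s\le D$ because $r^2\le D$. Since $\Phi$ is orthonormal and $f_l^{\otimes s}\le K^s$, every remaining row satisfies
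\begin{equation}
\label{eq:second}
\E\,\phi_l\phi_l^\top\preceq K^sI,\qquad\E\|\phi_l\|^2\le K^sD .
\end{equation}

\paragraph{The truncation level.}
Each remaining row lands in $B_{2s-1}$ and is selected with a common probability $p\in[1/(Gh),1/h]$. These events are independent of each other and of the data. Bounding the maximum by the sum and using \eqref{eq:second}, we get
\begin{equation}
\label{eq:rho}
\E\rho^2\le\frac{nK^sD}{h}=\frac{K^sh}{\log(2D)} .
\end{equation}
List the remaining rows in decreasing order of $\|\phi_l\|$. A row with $\|\phi_l\|>\rho$ precedes every selected row, so the expected number of such rows is at most $1/p\le Gh$. Let $\mathcal B=\{x:\|\Phi(x)\|>\rho\}$ and $\beta_l=\int_{\mathcal B}f_l^{\otimes s}d\mu^{\otimes s}$. Given $B_{2s-1}$, the data of the rows in $\mathcal R_s$ are independent of $\rho$. Hence
\begin{equation}
\label{eq:beta}
\E\sum_{l\in\mathcal R_s}\beta_l\le Gh .
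\end{equation}

\paragraph{The empirical matrix.}
Now condition also on $B_{2s-1}$ and $\rho$. Each row of $\mathcal R_s$ lies in $B_{2s}$ independently, with a common probability $p'\ge1/G$. Put
\[
\psi_l=\E\big[\phi_l\,\ind{\|\phi_l\|\le\rho}\big],\qquad S=\sum_{l\in\mathcal R_s}\psi_l\psi_l^\top,\qquad\wh S=\frac1{p'}\sum_{l\in B_{2s}}Z_l .
\]
The vectors $\phi_l$ and $\phi_l'$ are i.i.d., so $\E Z_l=\psi_l\psi_l^\top$ and $\E\wh S=S$. For any square matrix $A$ we have $\big(\frac{A+A^\top}2\big)^2\preceq\frac12(AA^\top+A^\top A)$. With \eqref{eq:second} this gives $\E Z_l^2\preceq K^{2s}D\,I$.

Thus Result~\ref{res:bern} applies to $A_l=\ind{l\in B_{2s}}Z_l/p'-\psi_l\psi_l^\top$ with $M=2G\rho^2$ and $v=GnK^{2s}D$. Averaging over $\rho$ by \eqref{eq:rho} and using $G\ge4$, we obtain
\begin{equation}
\label{eq:op}
\E\|\wh S-S\|_{\mathrm{op}}\le\big(\sqrt{2G}+\tfrac23G\big)K^sh\le2GK^sh .
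\end{equation}

\paragraph{The discarded directions.}
Identify elements of $W_s$ with their coordinate vectors. Then $\psi_l$ is the projection onto $W_s$ of $f_l^{\otimes s}$ restricted to the complement of $\mathcal B$. So $\|\psi_l\|^2\le K^s$ and $\operatorname{tr}S\le nK^s$.

If $V_s=W_s$, then $\Delta_s=0$. Otherwise let $e\in W_s$ be a unit vector orthogonal to $V_s$, and let $\lambda_{r+1}$ denote the $(r+1)$-th largest eigenvalue. Since $S\succeq0$, Weyl's inequality gives
\[
e^\top Se\le\lambda_{r+1}(\wh S)+\|\wh S-S\|_{\mathrm{op}}\le\frac{nK^s}{r+1}+2\|\wh S-S\|_{\mathrm{op}} .
\]
By Cauchy--Schwarz,
\[
\big(\langle e,f_l^{\otimes s}\rangle-e^\top\psi_l\big)^2\le\int_{\mathcal B}(f_l^{\otimes s})^2\,d\mu^{\otimes s}\le K^s\beta_l .
\]
Consequently
\[
\Delta_s\le\frac{2nK^s}{r+1}+4\|\wh S-S\|_{\mathrm{op}}+2K^s\sum_{l\in\mathcal R_s}\beta_l .
\]
Finally, $n/(r+1)\le n^{3/4}\le h$. By \eqref{eq:beta} and \eqref{eq:op}, $\E\Delta_s\le(2+10G)K^sh\le11GK^sh$. \qed

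\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
The $G$ rounds of Algorithm~\ref{alg:main} have the same distribution, so we analyze the first. Let
\[
F=\sum_{l\in B_G}f_l^{\otimes T}
\]
be the unnormalized density of the rows being completed. We bound $\|\wh F-F\|$ and then pass to the prediction error.

\paragraph{Bias.}
We go from the whole space $L^2(\mu)^{\otimes T}$ to $U$ along a decreasing chain of subspaces, in three stages.
\begin{enumerate}[label=(\roman*)]
\item Replace the $T$ factors by $W_1$, one at a time.
\item Replace them by $V_1$, one at a time.
\item In each of the two blocks of $a$ factors, replace the leading $V_{s-1}\otimes V_1=W_s$ by $V_s$, for $s=2,\dots,a$.
\end{enumerate}
Because the subspaces are nested, $\|F-\Pi_UF\|^2$ is the sum of the squared norms of the parts of $F$ removed at the individual steps.

Consider a step that replaces $W_s$ by $V_s$. Up to the order of the factors, it removes $\sum_{l\in B_G}u_l\otimes v_l$. Here $u_l=(\Pi_{W_s}-\Pi_{V_s})f_l^{\otimes s}$, and $v_l$ is an orthogonal projection of $f_l^{\otimes(T-s)}$. We have $\|v_l\|^2\le K^{T-s}$ and $B_G\subset\mathcal R_s$. By \eqref{eq:key}, the step contributes at most $\Delta_s\,nK^{T-s}$. Stages (ii) and (iii) contain at most $2T$ such steps.

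In the same way, a step of stage (i) contributes at most $nb\cdot nK^{T-1}$. Since $K\ge1$, Lemma~\ref{lem:residual} yields
\begin{equation}
\label{eq:bias}
\E\|F-\Pi_UF\|^2\le Tn^2K^Tb+22\,TGnK^Th .
\end{equation}

\paragraph{Variance.}
Condition on $B_1,\dots,B_{2a}$ and $U$. Each remaining row lies in $B_{G-1}$ or $B_G$ according to a fair coin, and $\E\,k_U(X_l,\cdot)=\Pi_Uf_l^{\otimes T}$. So
\[
\wh F-\Pi_UF=\sum_l\Big(\ind{l\in B_{G-1}}\,k_U(X_l,\cdot)-\ind{l\in B_G}\,\Pi_Uf_l^{\otimes T}\Big)
\]
is a sum of independent centered terms. We have $\E\|k_U(X_l,\cdot)\|^2=\sum_\alpha\E\,e_\alpha(X_l)^2\le K^T\dim U$ and $\|\Pi_Uf_l^{\otimes T}\|^2\le K^T$. As $1\le\dim U\le r^3\le h$, it follows that $\E\|\wh F-\Pi_UF\|^2\le nK^Th$.

This error lies in $U$ and is orthogonal to the bias. Adding \eqref{eq:bias}, and using $G\le2T$ and $\eta=K^T(b+h/n)$, we get
\begin{equation}
\label{eq:density}
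\E\|\wh F-F\|^2\le46\,T^2n^2\eta .
\end{equation}

\paragraph{From densities to predictions.}
Write $z=(x_1,\dots,x_t,j)$. Integrals over $z$ are with respect to $\mu^{\otimes t}\otimes\mathrm{Unif}[m]$. Put $g_l(z)=mq_{l,j}\prod_{s\le t}f_l(x_s)$ and
\[
F_0(z)=\int F(z,y)\,\nu(dy)=\sum_{l\in B_G}g_l(z),\qquad
F_1(z)=\int yF(z,y)\,\nu(dy)=\sum_{l\in B_G}g_l(z)\theta_{l,j}.
\]
A fixed rule $\varphi(z)$ has total expected error $\mathcal L(\varphi)=\sum_{l\in B_G}\int g_l(\varphi-\theta_{l,j})^2$ on the rows of $B_G$. This is minimized by $\varphi^\star=F_1/F_0\in[-1,1]$, which we set to $0$ where $F_0=0$. Moreover
\[
\mathcal L(\varphi)=\mathcal L(\varphi^\star)+\int F_0(\varphi-\varphi^\star)^2 .
\]
Let $\wh\varphi$ be the rule in lines 5--6 of Algorithm~\ref{alg:main}. Given the batches, it is independent of the data of $B_G$. Its conditional expected error on those rows is therefore $\mathcal L(\wh\varphi)$.

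We claim that
\[
F_0|\wh\varphi-\varphi^\star|\le|\wh F_1-F_1|+3|\wh F_0-F_0| .
\]
If $\wh F_0\le0$, the left side is at most $F_0\le|\wh F_0-F_0|$. If $\wh F_0>0$, clipping can only move the ratio closer to $\varphi^\star$, so
\[
\wh F_0|\wh\varphi-\varphi^\star|\le|\wh F_1-\varphi^\star\wh F_0|\le|\wh F_1-F_1|+|\wh F_0-F_0| .
\]
The claim follows because $|\wh\varphi-\varphi^\star|\le2$.

Let $\varphi^{\mathrm{NN}}$ be the rule \eqref{eq:oracle}. Since $\mathcal L(\varphi^\star)\le\mathcal L(\varphi^{\mathrm{NN}})$ and $\int y^2d\nu\le1$, the claim gives
\begin{equation}
\label{eq:ratio}
\mathcal L(\wh\varphi)-\mathcal L(\varphi^{\mathrm{NN}})\le2\int(|y|+3)\,|\wh F-F|\,d\mu^{\otimes T}\le8\|\wh F-F\| .
\end{equation}
Now sum over the $G$ rounds and divide by $n$. Each row is completed exactly once, so the terms $\mathcal L(\varphi^{\mathrm{NN}})$ add up to $n\Rnn$. By \eqref{eq:density},
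\[
\MSE(\wh\theta)-\Rnn\le8G\sqrt{46}\,T\sqrt\eta\le110\,T^2\sqrt\eta .
\]

The second bound is trivial if $\eta>1$, because $\MSE(\wh\theta)\le4$. If $\eta\le1$, use $1+\log n\le2n^{3/4}\le2h$ in Proposition~\ref{prop:oracle} to get $\Rnn-\Rst\le8\eta\le8\sqrt\eta$. \qed

\section{Proof of Corollaries~\ref{cor:ratings} and~\ref{cor:gauss}}
\label{app:cor}
For ratings $b=0$. In Corollary~\ref{cor:ratings}(a), $K^T$ is fixed and $D\log(2D)/n\to0$. In part (b), $D=mL$ and $T=O(\log n)$. So $\eta=O\big((n/m)^{-\varepsilon}\sqrt{\log n}\big)$, and Theorem~\ref{thm:main} gives the claim.

For Corollary~\ref{cor:gauss}, consider the density of $\mathcal N(\theta,\sigma^2)$ with respect to $\nu$. It is bounded by some $K=K_\sigma\ge2$, uniformly over $|\theta|\le1$. It is log-concave on each half-line, so its total variation is at most $4K$. Its squared oscillations over the $L$ intervals therefore sum to at most $4K^2$, which gives $b\le4K^2/L$. As $D=mL$, we obtain $\eta=O_\sigma\big(K^t(m/n)^{1/3}\sqrt{\log n}\big)$. Take $c_\sigma=1/(6\log K)$ and apply Theorem~\ref{thm:main}. \qed

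\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We draw the instance at random and bound the expected regret from below.

Identify the rating values with $\mathbb Z_L$, and let $\bar y$ be the mean of $\nu$. Put $k=\lceil L^{(1-\varepsilon/4)t}\rceil$ and $\alpha=1/T$. Let $C$ be uniform on $\mathbb Z_L^{k\times m}$. Independently for each row $l$, draw a type $u_l$ uniform on $[k]$, a shift $c_l$ uniform on $\mathbb Z_L$, and a flag $\xi_l\sim\mathrm{Ber}(\alpha)$.
\begin{itemize}
\item If $\xi_l=0$, the rating in column $j$ is $C(u_l,j)+c_l$, without noise.
\item If $\xi_l=1$, every draw returns a uniform rating, so $\theta_{l,j}=\bar y$.
\end{itemize}

\paragraph{The benchmark is small.}
Consider the row-symmetric algorithm that knows $C$ and looks for pairs $(u,c)$ consistent with the $t$ draws of a row. If there is exactly one, it outputs the corresponding row. Otherwise it outputs $\bar y$. The $t$ columns are distinct except with probability at most $t^2/m$. When they are distinct, a pair that did not generate the row is consistent with probability at most $L^{-t}$. Hence
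\[
\E\Rst\le4\big(t^2/m+kL^{1-t}\big)\to0 .
\]
It remains to bound the estimator's error at a given row, say row $1$, and a uniformly random column $j_0$. Write $\theta=\theta_{1,j_0}$.

\paragraph{Part (b).}
The probability that some row of type $u_1$ has a draw in column $j_0$ is at most $T(1+n/k)/m\to0$. If there is no such draw and $\xi_1=0$, then $\theta$ is uniform on the rating values and independent of the data. So the expected squared error is at least $V-o(1)$.

\paragraph{Part (a): reduction to cumulants.}
Let $g$ be the bound on the row degree, let $\varphi=\wh\theta_{1,j_0}-\bar y$, and let $\zeta$ be a primitive $L$-th root of unity. Condition on $j_0$ and on the columns $j_{l,s}$ of all the draws. Put
\[
S_{l,s}=C(u_l,j_{l,s})+c_l,\qquad S_0=C(u_1,j_0)+c_1 .
\]
The observed rating $Y_{l,s}$ equals $S_{l,s}$ if $\xi_l=0$ and $N_{l,s}$ if $\xi_l=1$, where $N$ is an independent uniform array. Fourier expansion on $\mathbb Z_L$ gives
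\begin{equation}
\label{eq:target}
\theta-\bar y=\sum_{\lambda\ne0}v_\lambda\tau_\lambda,\qquad\tau_\lambda=(1-\xi_1)\zeta^{\lambda S_0},\qquad\sum_{\lambda\ne0}|v_\lambda|^2=V\le1 .
\end{equation}

For $H\in\mathbb Z_L^{n\times T}$, let $\chi_H(Y)=\zeta^{\sum_{l,s}H_{l,s}Y_{l,s}}$ and $M_H=\E\chi_H(Y)$. Let $|H|$ be the number of nonzero rows of $H$. Write $H'\preceq H$ if $H'$ is obtained from $H$ by setting some rows to zero. By the degree bound, $\varphi=\sum_{|H|\le g}\varphi_H\chi_H(Y)$. Expanding over the flags, we find
\[
\E[\varphi\mid N]=\sum_{H'}\alpha^{|H'|}\tilde\varphi_{H'}\chi_{H'}(N),\qquad\tilde\varphi_{H'}=\sum_{H\succeq H'}\varphi_HM_{H-H'} .
\]
Jensen's inequality and Parseval's identity then give
\begin{equation}
\label{eq:jensen}
\E\varphi^2\ge\sum_{|H|\le g}\alpha^{2|H|}|\tilde\varphi_H|^2 .
\end{equation}

Fix $\lambda\ne0$. If row $1$ of $H$ is zero, averaging over $c_1$ shows that $\E[\tau_\lambda\chi_H(Y)]=0$, and we set $\kappa_H=0$. Otherwise define, for the nonzero rows of $H$,
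\[
Q_1=(1-\alpha)\zeta^{\lambda S_0+\sum_sH_{1,s}S_{1,s}},\qquad Q_l=(1-\alpha)\zeta^{\sum_sH_{l,s}S_{l,s}}\quad(l\ne1),
\]
so that $\E[\tau_\lambda\chi_H(Y)]=\E\prod_lQ_l$. Let $\kappa_H$ be the joint cumulant of these variables,
\[
\kappa_H=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{A\in\mathcal P}\E\prod_{l\in A}Q_l ,
\]
where $\mathcal P$ ranges over the partitions of the nonzero rows. Group the terms of the moment--cumulant formula by the block that contains row $1$. This gives, in both cases,
\[
\E[\tau_\lambda\chi_H(Y)]=\sum_{H'\preceq H}\kappa_{H'}M_{H-H'} .
\]
Hence $\E[\tau_\lambda\varphi]=\sum_H\kappa_H\tilde\varphi_H$. By Cauchy--Schwarz and \eqref{eq:jensen},
\begin{equation}
\label{eq:corr}
|\E[\tau_\lambda\varphi]|^2\le\Gamma\,\E\varphi^2,\qquad\Gamma=\sum_{|H|\le g}\alpha^{-2|H|}|\kappa_H|^2 .
\end{equation}

\paragraph{Part (a): size of the cumulants.}
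Suppose $H$ has $d$ nonzero rows, one of which is row $1$. Call $(l,s)$ an \emph{active slot} if $H_{l,s}\ne0$. Count the target as one more active slot of row $1$, with column $j_0$ and frequency $\lambda$.

Given $C$, the $Q_l$ are independent. So $\kappa_H$ is also the joint cumulant of the variables $\E[Q_l\mid C]$. Averaging over $c_l$ shows that $\E[Q_l\mid C]=0$ unless the frequencies of row $l$ sum to zero. This requires at least two active slots in that row. When they do sum to zero,
\[
\E[Q_l\mid C]=\frac{1-\alpha}{k}\sum_{u=1}^k\chi^{(l)}\big(C(u,\cdot)\big),
\]
where $\chi^{(l)}$ is the character of $\mathbb Z_L^m$ determined by the active slots of row $l$.

The vectors $C(u,\cdot)$ are i.i.d. Cumulants are multilinear, and they vanish when their arguments split into two independent groups. Therefore $\kappa_H$ is either zero, or $(1-\alpha)^dk^{1-d}$ times the joint cumulant of the variables $\chi^{(l)}(C(1,\cdot))$.

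This last cumulant has modulus at most $\sum_{\mathcal P}|\mathcal P|!\le d^d$. It vanishes if some column occurs in exactly one active slot, because every moment that involves that slot is then zero. In summary,
\[
|\kappa_H|\le g^dk^{1-d},
\]
and $\kappa_H=0$ unless every nonzero row has at least two active slots and no column occurs in exactly one.

\paragraph{Part (a): averaging over the positions.}
Suppose $H$ has $e$ active slots, so that $e\le2gT$. Their columns are independent and uniform. Map each slot to the first slot with the same column; there are at most $e^e$ such maps. If no column occurs exactly once, at least $e/2$ slots are mapped to earlier ones. The probability of this event is therefore at most $e^em^{-e/2}\le(2gT/\sqrt m)^e$.

A row has at most $(TL)^{e'}$ frequency patterns with $e'$ active slots. Put
\[
z=\frac{2gT^2L}{\sqrt m},\qquad\gamma=\frac{2z^2g^2}{\alpha^2}=\frac{8g^4T^6L^2}{m}.
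\]
The bounds $g\le m^{1/10}$ and $T\le m^{1/12}$ give $z\to0$ and $\gamma\to0$. The bounds $g\le L^{\varepsilon t/10}$ and $n\le mL^{(2-\varepsilon)t}$ give
\[
\gamma n/k^2\le8T^6L^{2-\varepsilon t/10}\to0 .
\]
For large $t$ we have $\sum_{e'\ge2}z^{e'}\le2z^2$. There are at most $n^{d-1}$ choices for the nonzero rows other than row $1$, so
\[
\E\Gamma\le\sum_{d\ge1}n^{d-1}(2z^2)^d\,\alpha^{-2d}g^{2d}k^{2-2d}=\gamma\sum_{d\ge1}\Big(\frac{\gamma n}{k^2}\Big)^{d-1}\le2\gamma .
\]

Now remove the conditioning on the positions. By \eqref{eq:target}, \eqref{eq:corr} and Cauchy--Schwarz,
\[
|\E[(\theta-\bar y)\varphi]|\le\sqrt{2\gamma L\,\E\varphi^2}.
\]
Since $\E(\theta-\bar y)^2=(1-\alpha)V$, we conclude that
\[
\E(\wh\theta_{1,j_0}-\theta)^2\ge(1-\alpha)V+\E\varphi^2-2\sqrt{2\gamma L\,\E\varphi^2}\ge(1-\alpha)V-2\gamma L=V-o(1).
\]
This proves part (a). \qed

\section{Proof of Proposition~\ref{prop:search}}
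\label{app:search}
We may assume $L^Tm\le n$, since the regret of an estimator with values in $[-1,1]$ is at most $4$. Let $\bar F=n^{-1}\sum_lf_l^{\otimes T}$ and $k=\lceil\sqrt{L^Tn/m}\,\rceil$.

The average of $f_l^{\otimes T}$ over $k$ independent uniform indices has expected squared distance at most $L^T/k$ from $\bar F$. Fix indices that achieve this bound. Round each of the $k$ laws to a law whose probabilities are multiples of $1/(mLn)$. This moves the average by at most $T/n$ in $L^1$. So the family $\mathcal C$ of all averages of $k$ rounded product laws contains a density within $\sqrt{L^T/k}+T/n$ of $\bar F$ in $L^1$, and $\log|\mathcal C|\le kmL\log(mLn+1)$.

Split the rows by fair coins into sets $B$ and $B'$, and let $\wh P=\frac2n\sum_{l\in B}\delta_{X_l}$. Let $\mathcal A$ be the collection of sets $\{F'>F''\}$ with $F',F''\in\mathcal C$. Choose $\tilde F\in\mathcal C$ to minimize $\max_{A\in\mathcal A}|\int_A\tilde F-\wh P(A)|$. The deterministic bound for minimum distance estimates~\cite[Ch.~6]{DL} states that
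\[
\|\tilde F-\bar F\|_1\le3\min_{F'\in\mathcal C}\|F'-\bar F\|_1+4\max_{A\in\mathcal A}\Big|\wh P(A)-\int_A\bar F\Big| .
\]
By Hoeffding's inequality, the last maximum has expectation $O(\sqrt{\log|\mathcal C|/n})$.

Let $F=\sum_{l\in B'}f_l^{\otimes T}$. Independence of the coins gives $\E\|\frac2nF-\bar F\|^2\le L^T/n$. Altogether,
\[
\E\big\|\tilde F-\tfrac2nF\big\|_1=O\big((L^Tm/n)^{1/4}\sqrt{\log n}\big).
\]
Complete the rows of $B'$ by lines 5--6 of Algorithm~\ref{alg:main} with $\wh F=\frac n2\tilde F$, and then exchange the roles of $B$ and $B'$. Since $|y|\le1$, the first inequality in \eqref{eq:ratio} and Proposition~\ref{prop:oracle} finish the proof. \qed

\end{document}
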